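# A Domain Interpolation Approach to Switching and Regret in Strongly Convex Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Refitting a model after every round gives $O(\log T)$ regret on any sequence of strongly convex losses. If the model may change only $S$ times in expectation, the best guarantee known to us against an oblivious adversary is the $\tilde O(T/S^2)$ bound of Sherman and Koren (2021), which needs about $\sqrt T$ changes to reach polylogarithmic regret. We determine the true trade-off. For losses with condition number $\kappa$ on a Euclidean ball, the dimension-free minimax regret is of order
$$\log T+\frac TS\exp\!\big(-\Theta\big((S/\kappa)^{1/3}\big)\big).$$
For fixed $\kappa$, therefore, $\Theta(\log^3T)$ switches are necessary and sufficient for logarithmic regret. The optimal player refits by empirical risk minimization (ERM) on a sparse schedule and makes a few random deviations in between. Both bounds build on the analysis of the domain interpolation game of Rosenfeld, Ravikumar and Risteski (2021). For fixed $\kappa$, the lower bound needs only mixtures of two known environments.

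## 1 Introduction

Online learning theory usually lets the learner deploy a new model in every round. For strongly convex losses it can then simply play the minimizer of all past losses, called the *leader*, and its regret is $O(\log T)$ (Hazan et al., 2007). In many applications, however, observing data is cheap and replacing the deployed model is expensive.

Sherman and Koren (2021) studied this constraint under the name *lazy online convex optimization*. The losses are fixed in advance, and the player may switch at most $S$ times in expectation. For convex losses they showed that the cost of laziness scales as $T/S$. For strongly convex losses they proved an upper bound of $\tilde O(T/S^2)$, with dimension-dependent factors. They also showed that $\log T$ switches give polylogarithmic regret when the losses are i.i.d. To our knowledge, the gap between $\log T$ and $\sqrt T$ switches has remained open. **How many switches does logarithmic regret require when the environment changes arbitrarily?**

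We approach this question through the work of Rosenfeld et al. (2021) on domain generalization. Their game has no switching budget, but their analysis contains the mechanism we need. They split the regret into increments, one for each move of the leader. They also observe that an adversary restricted to mixtures of a few environments can always recenter the loss at the leader. A player who leaves the leader is then punished by curvature, and a player who stays is punished by a gradient. We apply this reasoning to long stretches of rounds and compute how much a single switch can earn.

Our contributions are as follows.

- We give a player with $O(\log T)$ regret and $O(\kappa\log^3T)$ expected switches. It works in every dimension, on any domain whose boundary has bounded curvature.
- We prove a lower bound that matches for every budget and every condition number, up to absolute constants in front and in the exponent. For fixed $\kappa$, even regret $T^{0.99}$ requires $\Omega(\log^3T)$ switches.
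- We show that both regularity assumptions are needed. Kinks in the losses or corners in the domain force a polynomial trade-off.

Throughout, $c$ and $C$ denote positive absolute constants, and norms are Euclidean.

## 2 The Interpolation Game and Stale ERM

Let $B\subset\mathbb R^d$ be compact and convex. All our losses satisfy, for $\beta,\beta'\in B$,
$$\frac{\sigma_{\min}}2\|\beta'-\beta\|^2\le f(\beta')-f(\beta)-\langle\nabla f(\beta),\beta'-\beta\rangle\le\frac{\sigma_{\max}}2\|\beta'-\beta\|^2,\qquad\|\nabla f(\beta)\|\le G. \tag{1}$$
We allow $\sigma_{\max}=\infty$, in which case $\nabla f$ is a choice of subgradient. In the interpolation game of Rosenfeld et al., each loss is a convex combination of the risks of finitely many known environments. They show that this adversary already forces regret of order $\log T$, so that ERM is optimal.

**Refitting on a schedule.** Fix $0=t_0\le t_1\le\dots\le t_K=T$. *Epoch* $k$ consists of the rounds $t_{k-1}<t\le t_k$. Its *anchor* $z_k$ minimizes $F_{t_{k-1}}$ over $B$, where $F_t=\sum_{i\le t}f_i$ and $z_1$ is arbitrary. Define
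$$s_k=-\sum_{t_{k-1}<t\le t_k}\nabla f_t(z_k),\qquad\Delta_k=z_{k+1}-z_k,\qquad D_k=\langle s_k,\Delta_k\rangle-\frac{\sigma_{\min}t_k}2\|\Delta_k\|^2 .$$
We call $D_k$ the *debt* of the epoch. The following lemma is the one-step recursion of Rosenfeld et al., applied to epochs and used as an upper bound.

**Lemma 1.** *The regret of playing $z_k$ throughout each epoch $k$ is at most $\sum_kD_k$.*

**Proposition 1 (Stale ERM).** *For $1\le K\le T$ and $t_k=\lceil Tk^2/K^2\rceil$,*
$$\sum_kD_k\le\frac{G^2}{2\sigma_{\min}}\Big(3+3\log T+\frac{4T}K\Big).$$

Both are proved in Appendix C. Refitting alone thus gives regret of order $\log T+T/S$.

## 3 The Lazy Game

> **Algorithm 1: Lazy game (oblivious adversary)**
>
> **Input:** domain $B$, class of losses $\mathcal F$, horizon $T\ge2$, budget $S\ge1$.
>
> The adversary secretly fixes $f_1,\dots,f_T\in\mathcal F$. For $t=1,\dots,T$:
> 1. The player chooses $\hat\beta_t\in B$, possibly at random.
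> 2. The player observes $f_t$.
>
> The regret is $R_T=\sum_tf_t(\hat\beta_t)-\min_{\beta\in B}\sum_tf_t(\beta)$.

**Game setup.** A player is *$S$-lazy* if $\mathbb E\,\#\{t:\hat\beta_{t+1}\ne\hat\beta_t\}\le S$ on every sequence. The domain is *$\rho$-round* if each of its boundary points lies on a ball of radius $\rho$ contained in $B$. Balls, ellipsoids and convex bodies with $C^2$ boundary are round.

For minimax statements we normalize the problem. For $\kappa\in[1,\infty]$, let $\mathcal F_\kappa$ contain the losses on the unit ball that satisfy (1) with $\sigma_{\min}=1$, $\sigma_{\max}=\kappa$ and $G=3$. The value of the game is
$$V(T,S,\kappa)=\sup_d\ \inf_{S\text{-lazy players}}\ \sup_{f_1,\dots,f_T\in\mathcal F_\kappa}\mathbb ER_T .$$

### 3.1 The Benefits of Deviating vs. Tracking the Leader

**Large debts can be earned back.** An epoch of length $m$ has a large debt only if its gradients sum to much more than $\sqrt m$. The gradients must then be positively correlated at some time scale. A player who bets on that correlation does better than the anchor. It does not need to bet all the time, because a few randomly timed bets can cover the debt in expectation. The bets must be hidden from the adversary, which is where we use obliviousness.

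**Why the exponent is three.** The adversary can spread the correlation over $\log T$ scales whose contributions add coherently. The debt of an epoch is then of order $\log^2T$, while no single bet earns more than a constant. This can be repeated in $\log T$ epochs of doubling length.

## 4 Theoretical Results

We begin with the lemma that repays the debt of one epoch. For $m\ge1$, write $L=\max\{1,\lceil\log_2m\rceil\}$.

**Lemma 2.** *Let $U=\{u:\langle u,\nu\rangle\le r\}$, where $\|\nu\|=1$ and $r\ge0$. There is a randomized rule that chooses $u_t\in U$ from $g_1,\dots,g_{t-1}$ with the following guarantee. On every fixed sequence $g_1,\dots,g_m$ in the unit ball, it switches at most $5L^2$ times in expectation, and for every $v\in U$,*
$$\mathbb E\sum_{t=1}^m\Big(\langle g_t,u_t\rangle-\tfrac12\|u_t\|^2\Big)\ \ge\ \Big\langle\sum_{t=1}^mg_t,\,v\Big\rangle-1600\,m\|v\|^2-1 .$$

The main ingredient is Algorithm 2. Its output is a sum of *probes*, which are vectors that stay fixed from their creation until their removal.

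> **Algorithm 2: Random probes**
>
> **Input:** a length $m$, and a set $\mathcal C$ that is either a Euclidean space or $[0,\infty)$, with projection $\Pi$.
>
> For $0\le j\le L$, set $\delta_j=2^{-j}$, $q_j=1-\delta_j$ and $y^j_0=0$. For $j\ge1$, set $a_j=1-\frac{j-1}{2L}$.
>
> For $t=1,\dots,m$:
> 1. Output the sum $u_t$ of all live probes.
> 2. Receive $g_t$ and set $y^j_t=\Pi(q_jy^j_{t-1}+g_t)$ for all $j$.
> 3. For each $j\ge1$, choose $\theta^j_t\in[0,1]$ with $y^j_t-y^{j-1}_t=\theta^j_t\,(q_jy^j_{t-1}-q_{j-1}y^{j-1}_{t-1})$. Keep each live probe of level $j$ with probability $q_{j-1}\theta^j_t$.
> 4. For each $j\ge1$, with probability $L/m$ create a probe of level $j$ with value $a_j\delta_jy^j_t/(12L)$.

All coin flips are independent. In a Euclidean space we take $\theta_t^j=1$. On the half-line, $\theta_t^j$ exists because $\Pi$ is nondecreasing and 1-Lipschitz.

### 4.1 Smooth Losses on Round Domains

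**Theorem 1.** *Suppose that $B$ is $\rho$-round and the losses satisfy (1). Let $\bar\kappa=(\sigma_{\max}+G/\rho)/\sigma_{\min}$. For all $T\ge2$ and $S\ge1$, some $S$-lazy player guarantees*
$$\mathbb ER_T\le C\,\frac{G^2}{\sigma_{\min}}\Big[\log T+\frac TS\,e^{-c(S/\bar\kappa)^{1/3}}\Big].$$
*Without smoothness or roundness, the bound holds with $\bar\kappa=\infty$.*

*Proof sketch.* After a warm-up, the epoch starting at time $t$ has length of order $t/\bar\kappa$. We feed the negative gradients at the anchor to Lemma 2 and displace the anchor by the output. With the comparator $\Delta_k$, the gain cancels the debt up to $O(G^2/(\bar\kappa\sigma_{\min}))$. There are $O(\bar\kappa\log T)$ epochs, each with $O(\log^2T)$ switches. For smaller budgets we first merge rounds into blocks. The full proof is in Appendix A. ∎

The player evaluates one gradient per round, maintains $O(\log T)$ running sums, and solves one ERM problem per epoch.

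### 4.2 Convex Combinations of Environments

**Theorem 2.** *For all $T\ge2$, $S\ge1$ and $\kappa\in[1,\infty]$,*
$$V(T,S,\kappa)\ge c\Big[\log T+\frac TS\,e^{-C(S/\kappa)^{1/3}}\Big].$$
*For $\kappa=1$, this holds on $B=[-1,1]$ against an adversary that plays only convex combinations of the two risks $f_\pm(\beta)=\frac12(\beta\mp1)^2$.*

*Proof sketch.* The adversary plays in stages. In each stage it centers the loss at a proxy for the leader and adds a gradient process that is correlated at $J$ scales. Stage $i$ gives the final comparator an advantage of order $J^2/i$, and these advantages sum to order $J^3$. Optional stopping shows that one switch earns only $O(1/\kappa)$, however it is timed. So the player falls behind once $J^3$ exceeds a multiple of $S/\kappa$. The construction takes $\kappa2^{O(J)}$ steps, and we stretch it to fill the horizon. The full proof is in Appendix B. ∎

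For the class $\mathcal F_\kappa$ we have $\bar\kappa=\kappa+3\le4\kappa$, so the two theorems match.

**Corollary 1.** *For all $T\ge2$, $S\ge1$ and $\kappa\in[1,\infty]$,*
$$c\Big[\log T+\frac TSe^{-C(S/\kappa)^{1/3}}\Big]\le V(T,S,\kappa)\le C\Big[\log T+\frac TSe^{-c(S/\kappa)^{1/3}}\Big].$$
*In particular, $O(\kappa\log^3T)$ switches suffice for regret $O(\log T)$. If $\kappa\le T^{1/4}$ and $T$ is large, then even regret $\sqrt T$ requires $\Omega(\kappa\log^3T)$ switches.*

The two-environment instance embeds along one axis of any ball. For bounded $\kappa$, the corollary therefore also holds in each fixed dimension, and knowing the environments does not improve the rate.

### 4.3 Kinks and Corners

Taking $\kappa=\infty$ in Corollary 1 shows that stale ERM is optimal for nonsmooth losses in high dimension. We next show that smoothness matters even on a line, and that roundness matters even for isotropic quadratics. Part (a) is a rescaling of the usual random-block lower bound for linear losses.

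**Theorem 3.**

*(a) On $[-1,1]$, if $T\ge170S^2$, losses in $\mathcal F_\infty$ force regret $cT/S^2$ on every $S$-lazy player.*

*(b) Let $n=\lceil24S\rceil\le T$, and let $B$ be the nonnegative part of the unit ball of $\mathbb R^n$. Losses $\frac12\|\beta\|^2-\langle y,\beta\rangle$ with $\|y\|\le1$ force regret $cT/S$ on every $S$-lazy player.*

*Proof.* In both parts the adversary plays $n$ independent blocks of $A=\lfloor T/n\rfloor$ identical losses, and we name a comparator $\beta^*$. Leftover rounds use $\frac12\|\beta\|^2-\langle\beta^*,\beta\rangle$, which cannot reduce the regret against $\beta^*$.

(a) Let $n=\lceil169S^2\rceil$ and $h=1/(4\sqrt n)$. Block $i$ has loss
$$\tfrac12\beta^2-\tfrac12\varepsilon_i\beta+(|\beta|-h)_+,$$
where $\varepsilon_i$ is a uniform sign. Since $\mathbb E|\sum_i\varepsilon_i|\ge\sqrt{n/3}$, the comparator $\beta^*=h\operatorname{sign}\sum_i\varepsilon_i$ has expected loss at most $-A/25$.

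Clipping the plays to $[-h,h]$ increases neither the loss nor the number of switches. If the first clipped play in block $i$ is $\beta$, then the loss in that block is at least $-\frac12A\varepsilon_i\beta-Ah\,\mathbf 1\{\text{the block contains a switch}\}$. The first term has mean zero. The player's expected loss is therefore at least $-AhS\ge-A/52$, and the regret is at least $A/50$.

(b) Each block uses $y=\frac1n\mathbf 1-e_I$ with $I$ uniform. Let $\beta^*$ equal $1/n$ on the coordinates that are never drawn and $0$ elsewhere. Its expected loss is $-\frac A2(1-\frac1n)^n\le-A/8$.

Call the negative of a loss a *gain*. No point of $B$ gains more than $1/(2n)$ in a round. Fix a block, and condition on the past and on the player's random seed. Let $\beta$ be the first play, let $Z$ be the event that the block contains a switch, and let $p=\mathbb P(Z)$. The variable $\langle y,\beta\rangle$ has mean zero and variance at most $\|\beta\|^2/n$. For $p\le\frac12$, Cauchy–Schwarz gives
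$$\mathbb E\big[(\langle y,\beta\rangle-\tfrac12\|\beta\|^2)\mathbf 1_{Z^c}\big]\le\sqrt{p/n}\,\|\beta\|-\tfrac14\|\beta\|^2\le p/n .$$
The block's expected gain is thus at most $3Ap/(2n)$. For $p>\frac12$ the same bound follows from the per-round limit. The total expected gain is at most $3AS/(2n)\le A/16$, so the regret is at least $A/16$. ∎

## 5 Related Work

Low-switching algorithms for linear losses and experts go back to Kalai and Vempala (2005) and Geulen et al. (2010). Altschuler and Talwar (2018) study switching budgets for finite action sets. Anava et al. (2015) give a low-switching method for convex losses, and Chen et al. (2020) determine the convex rate against adaptive adversaries. The closest work is that of Sherman and Koren (2021), whose model we use. Agarwal et al. (2023, 2024) connect it to differential privacy and improve the dimension dependence and smoothness requirements. These algorithms for oblivious adversaries couple successive draws from a distribution concentrated near the leader. Ours lets the anchor fall behind and recovers the loss by deviating from it.

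Several of our tools have precedents. The leader recursion and the recentering of mixtures come from Rosenfeld et al. (2021). They build on the adversary of Abernethy et al. (2008), from which we also take the use of orthogonal directions. The $\Omega(\log T)$ term is classical (Takimoto and Warmuth, 2000); see Luo et al. (2024) for finitely many outcomes. Kapralov and Panigrahy (2011) bet on discounted sums at several time scales. Sampling the terms of a telescoping sum is standard in multilevel simulation (Rhee and Glynn, 2015). The running-maximum calculation in Lemma 2 is a discrete form of an identity of Azéma and Yor (1979). Our gradient process was suggested by the inequalities of Maxwell and Woodroofe (2000) and Peligrad and Utev (2005), which control a long sum by adding its predictable parts over scales.

## 6 Conclusion and Future Directions

For well-conditioned losses on a round domain, logarithmic regret costs $\Theta(\log^3T)$ switches. Two known environments already force this cost, and ERM with a few random deviations attains it in every dimension.

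We have not determined the constant in the exponent, or the exact prefactor when $\kappa$ grows while the dimension stays fixed. Our regret bounds hold in expectation, as is usual in this model, and high-probability bounds may need many more switches. It would also be useful to know whether exp-concavity can replace strong convexity.

## A Proof of Theorem 1

Let $H=\sigma_{\max}+G/\rho$, $Q=\lceil3200\bar\kappa\rceil$ and $\Lambda=(S/(300Q))^{1/3}$. If $\bar\kappa=\infty$ or $\Lambda<1$, the exponential factor in the theorem is bounded below by a constant. Lemma 1 and Proposition 1 with $K=\min\{T,\lfloor S\rfloor+1\}$ then give the result. So assume $\Lambda\ge1$, and set
$$A=\lceil Te^{-\Lambda}/Q\rceil,\qquad\Lambda'=\max\Big\{0,\log\frac T{QA}\Big\}\le\min\{\Lambda,\log T\}.$$

**Warm-up.** For the first $T_0=\min\{T,QA\}$ rounds, play stale ERM on the schedule of Proposition 1 with $\min\{Q,T_0\}$ epochs. Their debts sum to at most $\frac{G^2}{2\sigma_{\min}}(3+3\log T+4A)$.

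**Later epochs.** An epoch that starts after $t_{k-1}\ge QA$ rounds consists of $m=\lfloor t_{k-1}/(QA)\rfloor$ blocks of $A$ rounds. Thus
$$\frac{t_{k-1}}{2Q}\le mA\le\frac{t_{k-1}}Q. \tag{2}$$
The last epoch is cut off at $T$, so some of its blocks may be short or empty. By (2), there are at most $1+4Q\Lambda'$ later epochs.

Let $U$ be the half-space that Lemma 4 assigns to $z_k$. Run Lemma 2 on the half-space $(H/G)U$ with inputs
$$g_i=-\frac1{AG}\sum_{t\in\text{block }i}\nabla f_t(z_k),\qquad i=1,\dots,m.$$
The anchors depend only on the losses, so this is a fixed sequence in the unit ball. Throughout block $i$, play the projection of $z_k+(G/H)u_i$ onto $B$. By Lemma 4,
$$\sum_{t\in\text{block }i}\big(f_t(z_k)-f_t(\hat\beta_t)\big)\ge\frac{AG^2}H\Big(\langle g_i,u_i\rangle-\tfrac12\|u_i\|^2\Big).$$
This also holds for short and empty blocks. Lemma 4 gives $\Delta_k\in U$ as well, so we may take $v=(H/G)\Delta_k$ in Lemma 2:
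$$\mathbb E\sum_{t\in\text{epoch }k}\big(f_t(z_k)-f_t(\hat\beta_t)\big)\ge\langle s_k,\Delta_k\rangle-1600HmA\|\Delta_k\|^2-\frac{AG^2}H\ge D_k-\frac{AG^2}H .$$
The last step uses (2) and $Q\ge3200H/\sigma_{\min}$.

**Regret.** Combine this with Lemma 1 and use $Q/H\le3201/\sigma_{\min}$. We obtain
$$\mathbb ER_T\le C\frac{G^2}{\sigma_{\min}}\big(\log T+A(1+\Lambda')\big).$$
Since $A\le1+Te^{-\Lambda}/Q$ and $1/Q=300\Lambda^3/S$,
$$A(1+\Lambda')\le1+\log T+600\Lambda^4e^{-\Lambda}\frac TS\le1+\log T+C\frac TSe^{-\Lambda/2}.$$
This is the claimed bound, because $\Lambda\ge c(S/\bar\kappa)^{1/3}$.

**Switches.** Each later epoch has $m\le e^\Lambda$, hence $L\le3\Lambda$. Including the switch at its start, it uses at most $6L^2\le54\Lambda^2$ switches in expectation. The total is at most $Q+5Q\Lambda\cdot54\Lambda^2\le300Q\Lambda^3=S$. ∎

## B Proof of Theorem 2

It suffices to prove the two terms separately. For each we use a random loss sequence that is independent of the player.

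**The logarithmic term.** Draw $p$ uniformly from $[0,1]$. In each round play $f_+$ with probability $p$ and $f_-$ otherwise. Against the comparator $2p-1$, round $t$ contributes $\frac12\mathbb E(\hat\beta_t-2p+1)^2$. The expected posterior variance of $p$ after $t-1$ samples is $1/(6(t+1))$. The regret is therefore at least $\sum_t1/(3(t+1))\ge c\log T$.

**The construction.** Since $\mathcal F_S\subset\mathcal F_\kappa$ for $\kappa>S$, we may assume $1\le\kappa\le S$. Set
$$c_1=\frac1{4\cdot576^2},\qquad J=\Big\lceil\Big(\frac{60S}{c_1\kappa}\Big)^{1/3}\Big\rceil,\qquad A=\Big\lfloor\frac T{8^J\kappa}\Big\rfloor .$$
We will show that the regret is at least $cT/(8^J\kappa)$. This suffices because $\kappa\le S$. If $A=0$, the logarithmic term already implies it, so assume $A\ge1$.

Let $k_0=\lceil J\kappa\rceil$. We use $n=2^Jk_0$ stages of $N=2^JA$ rounds each. They fit, because $nN\le4^J\cdot2J\kappa A\le T$. Stage $i$ uses an independent copy $(w_t)$ of the process in Lemma 5, with sum $W_i$. Let
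$$\omega=\mathbb E|W_i|,\qquad h_i=\frac\omega{N(i+k_0)} .$$

If $\kappa=1$, work in $\mathbb R$ and take $v_i=1$ and $\psi_i=0$. Otherwise let $v_1,\dots,v_n$ be an orthonormal basis of $\mathbb R^n$, and let
$$\psi_i(x)=\max_{|a|\le1}\Big(ax-h_i|a|-\frac{a^2}{2(\kappa-1)}\Big).$$
This function is convex, nonnegative, 1-Lipschitz and $(\kappa-1)$-smooth, and it vanishes on $[-h_i,h_i]$. In both cases, for $|a|\le1$,
$$ax-\tfrac12x^2-\psi_i(x)\le h_i|a|+a^2/\kappa. \tag{3}$$
To see this, drop $\psi_i$ when $\kappa\le2$, and drop $\frac12x^2$ when $\kappa>2$.

Define centers by $z_1=0$ and $z_{i+1}=z_i+h_i\operatorname{sign}(W_i)v_i$, and let $\beta^*=z_{n+1}$. The losses in stage $i$ are
$$f_t(\beta)=\tfrac12\|\beta-z_i\|^2-w_t\langle v_i,\beta-z_i\rangle+\psi_i(\langle v_i,\beta-z_i\rangle).$$
Leftover rounds use $\frac12\|\beta-\beta^*\|^2$ and can only increase the regret against $\beta^*$.

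By Lemma 5(i),
$$\|z_i\|\le\sum_kh_k\le\frac J{8\cdot2^{J/2}}\log(1+2^J)\le\frac12 .$$
Gradients on the unit ball thus have norm at most $\frac32+\frac12+1$, so $f_t\in\mathcal F_\kappa$. When $\kappa=1$, let $y=z_i+w_t\in[-1,1]$. Then $f_t$ equals $\frac{1+y}2f_++\frac{1-y}2f_-$ up to an additive constant, which plays no role in the argument. The leftover losses are also mixtures in this sense.

**The comparator's loss.** Every $\psi_i$ term vanishes at $\beta^*$. The signs of the $W_i$ are independent and have mean zero. Hence
$$\mathbb E\sum_tf_t(\beta^*)\le\sum_i\Big(\frac N2\sum_{k\ge i}h_k^2-\omega h_i\Big)=\sum_i\Big(\frac{Ni}2h_i^2-\omega h_i\Big)\le-\frac{\omega^2}{2N}\sum_{i=1}^n\frac1{i+k_0}.$$
The last sum is at least $J/2$, and $\omega^2/N\ge J^2A/576^2$. The comparator's expected loss is therefore at most $-c_1AJ^3$.

**The player's loss.** Fix stage $i$, and condition on the earlier stages and on the player's random seed. Divide the stage into maximal runs $\sigma<t\le\tau$ on which the play is constant. Since $\hat\beta_{t+1}$ is determined by time $t$, both $\sigma$ and $\tau$ are stopping times for the filtration $(\mathcal G_t)$ of Lemma 5. The point played during the run is $\mathcal G_\sigma$-measurable. Put
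$$\ell=\mathbb E[\tau-\sigma\mid\mathcal G_\sigma],\qquad a=\frac1\ell\,\mathbb E\Big[\sum_{\sigma<t\le\tau}w_t\,\Big|\,\mathcal G_\sigma\Big]\in\big[-\tfrac12,\tfrac12\big].$$
By (3), the conditional expected gain of the run is at most $h_i|a|\ell+a^2\ell/\kappa$.

Lemma 5(i) gives $h_i\sqrt{AN}\le JA/(8k_0)\le A/(8\kappa)$. So whenever $|a|\ell\le\theta\sqrt{A\ell}$ with $\theta\le4$, the gain is at most
$$\Big(\frac\theta8+\theta^2\Big)\frac A\kappa\le\frac{5\theta A}\kappa .$$
For every run after the first, Lemma 5(ii) allows $\theta=2$, and each such run begins with a switch. For the first run, Lemma 5(iii) allows $\theta=4p$, where $p$ is the probability that the stage contains a switch.

The expected gain in the stage is thus at most $30A/\kappa$ times its expected number of switches. Summing over stages,
$$\mathbb ER_T\ge A\Big(c_1J^3-\frac{30S}\kappa\Big)\ge\frac{c_1A}2\ge\frac{c_1T}{4\cdot8^J\kappa}.\qquad∎$$

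## C Lemmas

**Proof of Lemma 1.** The anchor $z_k$ minimizes $F_{t_{k-1}}$ over a convex set, so
$$F_{t_{k-1}}(z_{k+1})\ge F_{t_{k-1}}(z_k)+\tfrac12\sigma_{\min}t_{k-1}\|\Delta_k\|^2 .$$
Apply the left inequality of (1) to each loss of epoch $k$ and add. This gives
$$F_{t_k}(z_{k+1})\ge F_{t_{k-1}}(z_k)+\sum_{t\in\text{epoch }k}f_t(z_k)-D_k .$$
Sum over $k$ and use $F_T(z_{K+1})=\min_BF_T$. ∎

**Proof of Proposition 1.** Let $m_k=t_k-t_{k-1}$. Maximizing over $\Delta_k$ gives $D_k\le G^2m_k^2/(2\sigma_{\min}t_k)$. Since $m_k\le1+2Tk/K^2$ and $t_k\ge Tk^2/K^2$,
$$\frac{m_k^2}{t_k}\le\frac{m_k}{t_k}+\frac{2m_k}k\le\frac{m_k}{t_k}+\frac2k+\frac{4T}{K^2}.$$
Both $\sum_km_k/t_k$ and $\sum_k1/k$ are at most $1+\log T$. ∎

**Lemma 3.** *On any fixed sequence with $\|g_t\|\le1$, Algorithm 2 outputs points of $\mathcal C$, switches at most $2L^2$ times in expectation, and satisfies*
$$\mathbb E\sum_{t=1}^m\big(\langle g_t,u_t\rangle-\|u_t\|^2\big)\ge\frac{X^2}{192m}-\frac1{24}.$$
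*Here $X=\|\sum_tg_t\|$ if $\mathcal C$ is a Euclidean space, and $X=\max_{0\le s\le m}\sum_{t>s}g_t$ if $\mathcal C=[0,\infty)$.*

*Proof.* Every probe lies in $\mathcal C$, and so does their sum. At most $L^2$ probes are created in expectation, and each causes at most two switches. The quantities $y_t^j$ and $\theta_t^j$ are deterministic, so distinct probes have independent histories.

*The mean.* Write $x^j_t=q_jy^j_{t-1}$ and $e^j_t=x^j_t-x^{j-1}_t$. Then $x^0_t=0$ and $e^j_1=0$. Since $q_j-q_{j-1}=\delta_j$,
$$e^j_{t+1}=q_{j-1}\theta^j_te^j_t+\delta_jy^j_t .$$
By induction, the live probes of level $j$ in round $t$ have expected sum $a_je^j_t/(12m)$. Summation by parts gives
$$\mathbb Eu_t=\frac1{12m}\sum_{j=1}^L\pi_jx^j_t,\qquad\pi_j=\frac1{2L}\ \ (j<L),\qquad\pi_L=\frac12+\frac1{2L}.$$
The weights $\pi_j$ sum to one. Define
$$P_j=\|y^j_m\|^2+\delta_j\sum_{t<m}\|y^j_t\|^2,\qquad\bar P=\sum_j\pi_jP_j .$$

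*The linear term.* We have $\|y^j_t\|^2\le\|x^j_t\|^2+2\langle g_t,x^j_t\rangle+1$. Summing over $t$ and using $1-q_j^2\ge\delta_j$ yields $2\sum_t\langle g_t,x^j_t\rangle\ge P_j-m$. Hence
$$\mathbb E\sum_t\langle g_t,u_t\rangle\ge\frac{\bar P}{24m}-\frac1{24}.$$

*The quadratic term.* We have $\sum_t\|x^j_t\|^2\le2^jP_j\le2mP_j$. By convexity,
$$\sum_t\|\mathbb Eu_t\|^2\le\frac{2\bar P}{144m}.$$
A probe of level $j$ lives for at most $1/\delta_{j-1}=1/(2\delta_j)$ rounds in expectation. By independence,
$$\sum_t\mathbb E\|u_t-\mathbb Eu_t\|^2\le\sum_j\sum_{s<m}\frac Lm\cdot\frac1{2\delta_j}\cdot\frac{\delta_j^2\|y^j_s\|^2}{144L^2}\le\frac1{144m}\sum_j\frac{P_j}{2L}\le\frac{\bar P}{144m}.$$
The left side of the lemma is therefore at least $\bar P/(48m)-\frac1{24}\ge P_L/(96m)-\frac1{24}$.

*Comparison with $X$.* In a Euclidean space, $g_t=y^L_t-q_Ly^L_{t-1}$. On the half-line, $g_t\le y^L_t-q_Ly^L_{t-1}$ and all $y^L_t$ are nonnegative. In both cases,
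$$X\le\|y^L_m\|+\delta_L\sum_{t<m}\|y^L_t\| .$$
Since $m\delta_L\le1$, Cauchy–Schwarz gives $X^2\le2P_L$. ∎

**Proof of Lemma 2.** Decompose $g_t=g_t^\perp+\gamma_t\nu$ and $v=v^\perp+\alpha\nu$, where $\alpha\le r$. Let
$$\Gamma_t=\sum_{s\le t}\gamma_s,\qquad M_t=\max_{0\le s\le t}\Gamma_s,\qquad Y_t=M_t-\Gamma_t .$$
We play $u_t=u_t^\perp+(b_t-u_t^-)\nu$, with three components:

- $u_t^\perp$ is the output of Algorithm 2 on the space $\nu^\perp$ with inputs $g_t^\perp$.
- $u_t^-$ is the output of Algorithm 2 on $[0,\infty)$ with inputs $-\gamma_t$.
- $b_t=b(M_{t-1})$, where $b(x)=\min\{r,\ 2^{\lceil\log_2\max(x,1)\rceil}/(1600m)\}$.

Then $u_t\in U$. The sequence $b_t$ is nondecreasing and changes at most $L$ times, so the expected number of switches is at most $5L^2$. Also $\frac12\|u_t\|^2\le\|u_t^\perp\|^2+(u_t^-)^2+b_t^2$, so we can bound the three components separately.

By Lemma 3, the first component contributes at least
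$$\frac{\|\sum_tg_t^\perp\|^2}{192m}-\frac1{24}\ge\Big\langle\sum_tg_t^\perp,v^\perp\Big\rangle-48m\|v^\perp\|^2-\frac1{24}. \tag{4}$$
The second contributes at least $Y_m^2/(192m)-\frac1{24}$.

For the third, let $b^*=b(M_m)$ and $p^*=\min\{r,M_m/(1600m)\}$. Then $b^*\le1/800$ and $b^*\le\max\{2p^*,1/(1600m)\}$. If $b_{t+1}\ne b_t$, the walk is at a new maximum and $Y_t=0$. Summation by parts therefore gives
$$\sum_tb_t(Y_t-Y_{t-1})=b_mY_m\le b^*Y_m .$$
Since $b$ is nondecreasing and $0\le M_t-M_{t-1}\le1$,
$$\sum_tb_t(M_t-M_{t-1})\ge\int_0^{M_m}b(x)\,dx-b^* .$$
Subtract the first of these from the second, and use $b^*Y_m\le Y_m^2/(384m)+96m(b^*)^2$. We obtain
$$\sum_t(\gamma_tb_t-b_t^2)\ge\int_0^{M_m}b(x)\,dx-388m(p^*)^2-\frac{Y_m^2}{384m}-\frac1{100}.$$

Now $b(x)\ge\min\{r,x/(1600m)\}$, so the integral is at least $\max_{0\le w\le r}(wM_m-800mw^2)$. The maximizer is $p^*$. Let $\alpha_\pm=\max\{\pm\alpha,0\}$. By strong concavity, the maximum is at least
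$$\alpha_+M_m-800m\alpha_+^2+800m(\alpha_+-p^*)^2 .$$
Since $(p^*)^2\le2\alpha_+^2+2(\alpha_+-p^*)^2$, the second and third components together contribute at least
$$\alpha_+M_m-1576m\alpha_+^2+\frac{Y_m^2}{384m}-\frac12 .$$
Finally, $Y_m^2/(384m)\ge\alpha_-Y_m-96m\alpha_-^2$, while $M_m\ge\Gamma_m$ and $Y_m\ge-\Gamma_m$. The contribution is thus at least $\alpha\Gamma_m-1600m\alpha^2-\frac12$. Adding (4) completes the proof. ∎

**Lemma 4.** *Let $B$ be $\rho$-round, let $z\in B$, and let $H=\sigma_{\max}+G/\rho$. There is a half-space $U=\{u:\langle u,\nu\rangle\le r\}$ with $r\ge0$ that contains $B-z$, such that every loss satisfying (1) obeys*
$$f(\Pi_B(z+u))\le f(z)+\langle\nabla f(z),u\rangle+\tfrac H2\|u\|^2\qquad\text{for all }u\in U.$$

*Proof.* Let $p$ be a boundary point nearest to $z$, let $r=\|p-z\|$, and let $\nu$ be an outer unit normal at $p$. Any ball in $B$ that contains $p$ is tangent to the supporting hyperplane there. Hence $p=z+r\nu$ and $B-z\subset U$. Moreover, $B$ contains the ball of radius $\rho'=\max\{\rho,r\}$ centered at $o=p-\rho'\nu$.

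For $u\in U$,
$$\|z+u-o\|^2\le(\rho'-r)^2+2(\rho'-r)r+\|u\|^2\le\rho'^2+\|u\|^2 .$$
So $\beta=\Pi_B(z+u)$ lies within $\|u\|^2/(2\rho)$ of $z+u$. Projection is nonexpansive, so $\|\beta-z\|\le\|u\|$. Substitute both facts into the right inequality of (1). ∎

**Lemma 5.** *Let $J,A\ge1$ be integers and let $N=2^JA$. There is a process $w_1,\dots,w_N\in[-\frac12,\frac12]$, adapted to a filtration $(\mathcal G_t)$ with $\mathcal G_0$ trivial, whose sum $W$ is symmetric and which has the following properties.*

*(i) $J\sqrt{AN}/576\le\mathbb E|W|\le J\sqrt{AN}/8$.*

*(ii) For stopping times $\sigma\le\tau\le N$,*
$$\Big|\mathbb E\Big[\sum_{\sigma<t\le\tau}w_t\,\Big|\,\mathcal G_\sigma\Big]\Big|\le2\sqrt{A\,\mathbb E[\tau-\sigma\mid\mathcal G_\sigma]} .$$

*(iii) For a stopping time $\tau\le N$, $\ |\mathbb E\sum_{t\le\tau}w_t|\le4\,\mathbb P(\tau<N)\sqrt{A\,\mathbb E\tau}$.*

*Proof.* Divide the rounds into $2^J$ cells of length $A$. Each cell carries an independent uniform sign, which the filtration reveals at the cell's last round.

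For $0\le j<J$, group the cells into blocks of $2^j$ cells. On the first block set $w^j_t=0$. On each later block, let $w^j_t$ be $2^{-j/2}$ times the sign of the sum of the signs in the preceding block, with $\operatorname{sign}0=0$. Define $w_t=\frac18\sum_jw^j_t$. Since $\sum_j2^{-j/2}<3.5$, we have $|w_t|\le\frac12$. The sum $W$ is an odd function of the signs, so it is symmetric.

(i) Hölder's inequality gives $\mathbb E|Z|\ge\|Z\|_{L^2}^3/\|Z\|_{L^4}^2$ for any nonzero bounded variable $Z$. In particular, a sum of $k$ uniform signs has expected absolute value at least $\sqrt{k/3}$.

The variable $W^j=\sum_tw^j_t$ is $A2^{j/2}$ times a sum of $2^{J-j}-1$ independent symmetric variables in $[-1,1]$. Therefore
$$\|W^j\|_{L^2}\le\sqrt{AN},\qquad\|W^j\|_{L^4}\le3^{1/4}\sqrt{AN}.$$
The first estimate gives the upper bound in (i).

Let $\Xi$ be the sum of all the signs divided by $2^{J/2}$, so that $\|\Xi\|_{L^2}=1$. Then
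$$\mathbb E[W^j\Xi]\ge A2^{j/2}\cdot2^{J-j-1}\cdot\sqrt{2^j/3}\cdot2^{-J/2}=\frac{\sqrt{AN}}{2\sqrt3}.$$
Hence $\|8W\|_{L^2}\ge J\sqrt{AN}/(2\sqrt3)$, while $\|8W\|_{L^4}\le3^{1/4}J\sqrt{AN}$. It follows that $\mathbb E|8W|\ge J\sqrt{AN}/72$.

(ii) Let $\zeta^j_t=\mathbb E[\sum_{s>t}w^j_s\mid\mathcal G_t]$. Only the block containing round $t+1$ and the block after it can contribute, so $|\zeta^j_t|\le2A2^{j/2}$. By optional stopping,
$$\mathbb E\Big[\sum_{\sigma<t\le\tau}w^j_t\,\Big|\,\mathcal G_\sigma\Big]=\zeta^j_\sigma-\mathbb E[\zeta^j_\tau\mid\mathcal G_\sigma]. \tag{5}$$
Write $\ell=\mathbb E[\tau-\sigma\mid\mathcal G_\sigma]$. The absolute value of (5) is at most $\min\{4A2^{j/2},\ \ell2^{-j/2}\}$. As $j$ varies, these minima form two geometric sequences of ratio $\sqrt2$, with every term at most $2\sqrt{A\ell}$. Their sum is at most $14\sqrt{A\ell}$. Dividing by $8$ proves (ii).

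(iii) Let $p=\mathbb P(\tau<N)$. If $p>\frac12$, the claim follows from (ii). Otherwise $\mathbb E\tau\ge N/2$. Since $\zeta^j_0=\zeta^j_N=0$, identity (5) gives
$$\Big|\mathbb E\sum_{t\le\tau}w_t\Big|\le\frac p8\sum_{j<J}2A2^{j/2}\le p\sqrt{AN}\le2p\sqrt{A\,\mathbb E\tau}.\qquad∎$$
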